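# The Price of Non-convex Individual Functions in Stochastically Extended Adversarial Learning with Pointwise Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2023) showed that the Stochastically Extended Adversarial (SEA) model needs only convex *expected* functions: under smoothness, convexity of the individual functions can be dropped at no cost. Their cumulative variance charges every round at its noisiest point. We ask what happens when each point is charged only for its own noise and drift, with total at most $W$. Let the dimension be $d$, the diameter $D$ and the Lipschitz constant $G$, with $W\ge dG^2$ and a long enough horizon $T$.

For convex expected functions, we prove that the minimax regret is $\Theta(D\sqrt{dW})$. The upper bound needs no smoothness. The lower bound, built from tree codes, holds even for smooth losses with vanishing drift. For convex, non-smooth individual functions and an oblivious nature, the minimax regret is $D\sqrt{W(1+d/\log(W/G^2))}$, up to a factor $O(\sqrt{\log(d\log T)})$. In that case the dimension eventually disappears, but only at budgets exponential in $d$. For large budgets, individual convexity is therefore worth exactly a factor $\Theta(\sqrt d)$.

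## 1 Introduction

Online convex optimization is usually analyzed for adversarial losses or for i.i.d. losses. The SEA model of Sachs et al. (2022) covers the ground between them with two quantities, one for noise and one for drift. Both contain a supremum over decisions, and we study how the regret depends on where that supremum is placed.

### 1.1 The SEA Model with Pointwise Budgets

In round $t\in[T]$, the learner picks $x_t\in\mathcal X\subset\mathbb R^d$ and nature picks a distribution $\mathfrak D_t$. An individual function $f_t\sim\mathfrak D_t$ is then drawn and revealed. Its conditional mean $F_t$ is the expected function, and we set $f_0=F_0=0$. Nature is *oblivious* if the distributions are fixed in advance and the draws are independent. For a fixed $u\in\mathcal X$, the goal is to bound the expectation of $\mathrm{Reg}_T(u)=\sum_t\big(f_t(x_t)-f_t(u)\big)$.

The usual measures of difficulty are
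$$\sigma_{1:T}^2=\mathbb E\sum_t\sup_x\mathbb E_{f_t\sim\mathfrak D_t}\|\nabla f_t(x)-\nabla F_t(x)\|^2,\qquad \Sigma_{1:T}^2=\mathbb E\sum_t\sup_x\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2 .$$
We study their *pointwise* versions, which are never larger:
$$\sigma_\star^2=\sup_x\mathbb E\sum_t\|\nabla f_t(x)-\nabla F_t(x)\|^2,\qquad \Sigma_\star^2=\sup_x\mathbb E\sum_t\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2 .$$

The two pairs agree for i.i.d. data, but they separate when the noisy region moves. For example, take $f_t(x)=|x-t/T-\zeta_t|$ on $[0,1]$, with $\zeta_t$ independent and uniform on $[-s,s]$. Then $\sigma_{1:T}^2=T$ for every $s>0$, whereas $\sigma_\star^2\le 2sT+1$ and $\Sigma_\star^2\le5$. This leads to our question.

> *What is the minimax regret when $\sigma_\star^2+\Sigma_\star^2\le W$, and can individual convexity still be dropped for free?*

### 1.2 Existing Results

Sachs et al. (2022) obtained $O(\sigma_{1:T}+\Sigma_{1:T})$ regret for convex individual functions and smooth expected functions. Chen et al. (2023, Theorem 1) removed individual convexity. Their Theorem 8 removes smoothness instead, using a larger variance whose supremum lies inside the expectation over $f_t$.

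When every $f_t$ is both convex and $L$-smooth (on an enlarged domain), Zhao et al. (2026) bound the regret by the gradient variation at the comparator alone; see also Xie et al. (2026). Taking expectations gives $O(D\sqrt W+LD^2+GD)$. This is the closest earlier result. It does not cover either relaxation of Chen et al.

### 1.3 Our Contributions

We treat both relaxations. The table assumes $d\ge16$, $W\ge dG^2$ and $T\ge dW/G^2$, and writes $\lambda=d\ln(1+16T)$.

| Losses | Upper bound | Lower bound |
|---|---|---|
| convex $F_t$ | $O(D\sqrt{dW})$ (Theorem 1) | $\Omega(D\sqrt{dW})$ (Theorem 2) |
| convex $f_t$, oblivious nature | $O\Big(D\sqrt{W\big(1+\frac{d\ln\lambda}{\ln(W/G^2)}\big)}\Big)$ (Theorem 3) | $\Omega\Big(D\sqrt{W\big(1+\frac{d}{\ln(W/G^2)}\big)}\Big)$ (Theorem 4) |

- The first row is tight up to universal constants. For long horizons its lower bound holds with any prescribed smoothness, so the guarantee of Zhao et al. cannot extend to the setting of Chen et al.'s Theorem 1.
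- The second row shows that individual convexity gives dimension-free regret without smoothness. This happens once $\ln(W/G^2)\gtrsim d\ln\lambda$, and it is impossible while $\ln(W/G^2)\ll d$.

**Organization.** Section 2 reviews related work. Section 3 treats convex expected functions, and Section 4 treats convex individual functions. Section 5 gives implications and Section 6 concludes. The two main lemmas are proved in the appendix.

## 2 Related Work

**Variation bounds.** Gradient-variation regret originates with Chiang et al. (2012), and optimistic mirror descent was developed by Rakhlin and Sridharan (2013). Comparator-variation bounds use the negative Bregman term left by linearization (Yan et al., 2024). Our second algorithm uses the same term, but to restrict the feasible set.

**Tools.** Our first algorithm is the weighted-entropy method with corrections of Chen, Luo and Wei (2021), which builds on Steinhardt and Liang (2014). We run it on a chaining tree, in the spirit of Gaillard and Gerchinovitz (2015). Our second algorithm starts from exponential weights with a Gaussian prior (van der Hoeven et al., 2018). The lower bounds combine a standard two-point test with the tree codes of Schulman (1996). To our knowledge, the convex functions built from these codes (Lemma 1) and the variance bound on nested sets (Lemma 2) are new.

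## 3 Convex Expected Functions

### 3.1 Assumptions

**Assumption 1 (boundedness).** The set $\mathcal X$ is a convex body containing the origin, with diameter at most $D$. Every $f_t$ is $G$-Lipschitz on $\mathcal X$.

**Assumption 2 (expected convexity).** Every $F_t$ is convex.

**Assumption 3 (individual convexity).** Every $f_t$ is convex.

Norms are Euclidean, and $c,C$ denote positive universal constants. For non-differentiable losses, suprema of expressions involving gradients are Lebesgue essential suprema. We write $h_t=f_t-f_{t-1}$.

### 3.2 Algorithm

Let $J=\lceil\log_2 2T\rceil$ and $\mathcal N_0=\{0\}$. For $j\in[J]$, let $\mathcal N_j\supseteq\mathcal N_{j-1}$ be a maximal $2^{-j}D$-separated subset of $\mathcal X$, so that $|\mathcal N_j|\le8^{jd}$. Form a tree with levels $\mathcal N_j$, in which the parent of a node is a nearest point of the preceding level. Edges into level $j$ have length at most $r_j=2^{1-j}D$.

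Take copies $i=0,\dots,J$ of this tree. A distribution on the leaves of the forest defines a vector $p$, where $p_\nu$ is the mass below the non-root node $\nu$. Let $\Omega$ be the set of these vectors. Given a parameter $S\ge8G$, put $S_i=2^iS$. For $\nu$ at level $j$ of copy $i$, define
$$\eta_\nu=\frac1{S_ir_j},\qquad \ell_{t,\nu}=f_t(\nu)-f_t(\mathrm{parent}(\nu)),\qquad a_{t,\nu}=4\eta_\nu(\ell_{t,\nu}-\ell_{t-1,\nu})^2 .$$
Let $\mathcal D$ be the Bregman divergence of $\sum_\nu\eta_\nu^{-1}p_\nu\ln p_\nu$.

The prior $\hat p_1$ picks copy $i$ with probability proportional to $4^{-i}$, and level $j\in[J]$ with probability proportional to $2^{-j}$. It then picks a uniform node of that level and a leaf below it.

**Algorithm 1.** In round $t$, compute $p_t$ and play the mean $x_t$ of its leaf distribution. After seeing $f_t$, compute $\hat p_{t+1}$. The updates are
$$p_t=\arg\min_{p\in\Omega}\ \langle\ell_{t-1},p\rangle+\mathcal D(p,\hat p_t),\qquad \hat p_{t+1}=\arg\min_{p\in\Omega}\ \langle\ell_t+a_t,p\rangle+\mathcal D(p,\hat p_t).$$

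### 3.3 Upper and Lower Bounds

**Theorem 1.** *Under Assumptions 1 and 2, suppose $\sigma_\star^2+\Sigma_\star^2\le W$. Nature may be adaptive. Algorithm 1 with $S=8G+\sqrt{W/d}$ guarantees*
$$\mathbb E[\mathrm{Reg}_T(u)]\le66D\sqrt{dW}+145\,dGD .$$
*With $S=8G$, which needs no knowledge of $W$, the bound is $O\big(D\sqrt{(d+\log(2+W/G^2))W}+dGD\big)$.*

Our lower bounds use the cube $\mathcal X_d=[-\gamma,\gamma]^d$ with $\gamma=D/(2\sqrt d)$. They apply to randomized learners that see each $f_t$ in full.

**Theorem 2.** *Let $T\ge d\ge16$ and $W>0$. For every learner on $\mathcal X_d$, there are an oblivious nature satisfying Assumption 2 and a comparator $u$ such that*
$$\sigma_\star^2\le W,\qquad \Sigma_{1:T}^2\le d^3W/T^2,\qquad \mathbb E[\mathrm{Reg}_T(u)]\ge cD\sqrt{dW}.$$
*Every individual function is $\sqrt{dW/T}$-Lipschitz and $(d^2\sqrt{W/T}/D)$-smooth.*

**Remark 1.** As $T$ grows, the drift, the Lipschitz constant and the smoothness constant in Theorem 2 all tend to zero. The factor $\sqrt d$ therefore cannot be absorbed into an additive term such as $LD^2$ or $dGD$. Applying the theorem with $W/2$ gives the first row of the table.

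### 3.4 Analysis

#### 3.4.1 Proof of Theorem 1

Splitting $\nabla h_t$ into two noise terms and one drift term gives $\mathbb E\sum_t\|\nabla h_t(x)\|^2\le6W$ almost everywhere. Integrating along a segment and applying Cauchy–Schwarz,
$$\mathbb E\sum_t\big(h_t(x)-h_t(y)\big)^2\le6W\|x-y\|^2. \tag{1}$$
This holds for almost all pairs by Fubini's theorem, and then for all pairs by continuity.

We next follow Chen, Luo and Wei (2021, Lemma 1). Put $e_t=\ell_t-\ell_{t-1}$ and $k_t=e_t+a_t$. The optimality conditions of the two updates give, for $q\in\Omega$,
$$\langle\ell_t+a_t,p_t-q\rangle\le\mathcal D(q,\hat p_t)-\mathcal D(q,\hat p_{t+1})+\langle k_t,p_t-\hat p_{t+1}\rangle-\mathcal D(\hat p_{t+1},p_t).$$
Since $\eta_\nu|e_{t,\nu}|\le2G/S\le1/4$, we have $|k_{t,\nu}|\le2|e_{t,\nu}|$. Maximizing over $\hat p_{t+1}$ in the positive orthant bounds the last two terms by
$$\sum_\nu\frac{p_{t,\nu}}{\eta_\nu}\big(e^{-\eta_\nu k_{t,\nu}}-1+\eta_\nu k_{t,\nu}\big)\le\sum_\nu p_{t,\nu}\eta_\nu k_{t,\nu}^2\le\langle a_t,p_t\rangle .$$
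Consequently,
$$\sum_t\langle\ell_t,p_t-q\rangle\le\underbrace{\mathcal D(q,\hat p_1)}_{\text{term (a)}}+\underbrace{\sum_t\langle a_t,q\rangle}_{\text{term (b)}} .$$

Let $q$ be the path in copy $i$ to a leaf within distance $D/T$ of $u$. Its node at level $j$ satisfies $\ln(1/\hat p_{1,\nu})\le1+2i+3jd$. Using $\sum_jr_j\le2D$ and $\sum_jjr_j\le4D$,
$$\text{term (a)}\le S_iD(2+4i+12d)+2D\sum_{i'}4^{-i'}S_{i'}\le S_iD(18d+4i).$$
By (1), $\mathbb E[\text{term (b)}]\le\sum_j24Wr_j/S_i\le48DW/S_i$.

The quantity $\langle\ell_t,p\rangle$ is the average of $f_t-f_t(0)$ under the leaf distribution $p$. Since $p_t$ is chosen before $f_t$ is drawn and $F_t$ is convex, Jensen's inequality yields
$$\mathbb E[\mathrm{Reg}_T(u)]\le D\big(S_i(18d+4i)+48W/S_i+G\big).$$

Taking $i=0$ proves the first claim. For the second, we may assume $W\le5G^2T$. Put $d'=d+\log_2(2+W/G^2)$ and take the smallest $i$ with $S_i\ge\sqrt{W/d'}$. Then $i\le\min\{J,d'\}$, and either $i=0$ or $S_i\le2\sqrt{W/d'}$. ∎

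#### 3.4.2 Proof of Theorem 2

Nature will hide $K\approx d/16$ bits and reveal them one phase at a time. The noise hiding a bit must cover every point where the gradients of its two candidate losses differ. The next lemma arranges these regions so that no point receives much noise in total.

For a sign string $v$, let $v'$ be $v$ with its last sign flipped. For $b\in\{\pm1\}^K$, write $v_k=(b_1,\dots,b_k)$.

**Lemma 1.** *Let $K\ge1$, $0<\delta\le1/32$ and $\mathcal Q=[-1,1]^{16K}$. For the sign strings $v$ of lengths $1,\dots,K$, there are convex, $4$-Lipschitz, $(512K/\delta)$-smooth functions $\Phi_v$ on $\mathcal Q$, and affine functions $z_v:\mathcal Q\to[0,1]$ with $z_v+z_{v'}=1$, with the following properties. For every $b\in\{\pm1\}^K$ there is $u_b\in\mathcal Q$ such that, for all $x\in\mathcal Q$:*

*(a) For each $k$, we have $z_{v_k}(u_b)=0$, and for $v\in\{v_k,v_k'\}$,*
$$\Phi_v(x)-\Phi_v(u_b)\ge\tfrac1{16}\big(z_v(x)-z_v(u_b)\big)-8\delta .$$

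*(b) $\sum_{k=1}^K\|\nabla\Phi_{v_k}(x)-\nabla\Phi_{v_k'}(x)\|^2\le C\ln(1/\delta)$.*

The bound in (b) does not depend on $K$. The proof is in Appendix A.

**The environment.** We describe a family that also serves for Theorem 4. Let $K=\lfloor d/16\rfloor$, and use $K$ phases of $n$ rounds each, followed by zero losses. Fix an amplitude $\alpha>0$ and set
$$\Delta=\frac1{3\sqrt n},\qquad \omega\in\{\Delta,1\},\qquad \delta=\frac{\Delta}{1024\,\omega}.$$
In phase $k$, write $\Phi_\pm=\Phi_{(b_1,\dots,b_{k-1},\pm1)}$. Draw independent signs $\xi_t$ with mean $\Delta b_k$, and let
$$f_t=\frac\alpha2\big[\omega(\Phi_++\Phi_-)+\xi_t(\Phi_+-\Phi_-)\big].$$
Then $F_t=\frac\alpha2[(\omega+\Delta)\Phi_{v_k}+(\omega-\Delta)\Phi_{v_k'}]$ is convex. Each $f_t$ is $4\alpha$-Lipschitz, and it is convex if $\omega=1$. The expected function changes at most $K+1$ times. Together with Lemma 1(b), this gives
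$$\sigma_\star^2\le C\alpha^2n\ln(1/\delta),\qquad \Sigma_{1:T}^2\le64(K+1)\alpha^2\omega^2. \tag{2}$$

**The regret.** Lemma 1(a) gives $F_t(x)-F_t(u_b)\ge\alpha\big(\Delta z_{v_k}(x)/16-8\omega\delta\big)$.

Draw $b$ uniformly. Condition on $b_1,\dots,b_{k-1}$, the earlier phases and the learner's randomness. In phase $k$, the decision $x_t$ is then a function of at most $n$ signs. Their laws under $b_k=\pm1$ have KL divergence at most $3n\Delta^2=1/3$, so their total variation distance is below $1/2$.

Since $z_v+z_{v'}=1$, it follows that $\mathbb E\,z_{v_k}(x_t)\ge1/4$. Each of the $Kn$ rounds therefore contributes at least $\alpha\Delta/128$ to the expected regret.

Transfer the losses to $\mathcal X_d$ by $x\mapsto\gamma f_t(x/\gamma)$, ignoring the last $d-16K$ coordinates. This preserves gradient norms and (2). For some $b$ and its rescaled comparator $u$,
$$\mathbb E[\mathrm{Reg}_T(u)]\ge\gamma Kn\alpha\Delta/128\ge cD\alpha\sqrt{dn}. \tag{3}$$

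**Parameters.** Take $\omega=\Delta$, so that $\delta=1/1024$. Let $n=\lfloor T/K\rfloor\ge T/d$ and $\alpha=c_0\sqrt{W/n}$. The rescaled losses are $(C\alpha d^{3/2}/D)$-smooth. For a small universal $c_0$, all claims follow from (2) and (3). ∎

## 4 Extension: Convex and Non-smooth Individual Functions

Making the losses of Section 3.4.2 convex forces $\delta\approx n^{-1/2}$, which costs a logarithm in (2). We now show that a loss of this kind is unavoidable, by giving a learner that exploits it.

### 4.1 Algorithm

Rescale so that $G=D=1$. The parameters are a budget $V$ and an integer $m\ge1$. Set
$$\lambda=d\ln(1+16T),\qquad U=V(1+d/m),\qquad \eta=\frac{\lambda}{8\sqrt U},\qquad R=22\sqrt U .$$

**Algorithm 2.** The algorithm runs in epochs, and rounds are numbered from the start of the current epoch. Initialize $\mathcal C_0=\mathcal X$ and $g_0=0$. In round $t$:

1. Play the mean $x_t$ of the density
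$$p_t(x)\propto\mathbf 1\{x\in\mathcal C_{t-1}\}\exp\Big(-\frac\lambda2\|x\|^2-\eta\Big\langle g_{t-1}+\sum_{s<t}g_s,\ x\Big\rangle\Big).$$
2. Observe $f_t$ and choose $g_t\in\partial f_t(x_t)$. Define
$$B_t(x)=f_t(x)-f_t(x_t)-\langle g_t,x-x_t\rangle,\qquad \Gamma_t=\sum_{s\le t}B_s,\qquad \mathcal C_t=\{x\in\mathcal X:\Gamma_t(x)\le R+4\}.$$
3. If the regret in this epoch is nonpositive against every $u\in\mathcal X$, start a new epoch.

If $\mathcal C_{t-1}$ ever has empty interior, play the origin from then on. This does not occur under the hypothesis of Theorem 3(a).

### 4.2 Upper and Lower Bounds

**Theorem 3.** *Let Assumptions 1 and 3 hold.*

*(a) Suppose $V\ge\lambda^{60m}G^2$. On every sequence with $G^2+\sup_x\sum_t\|\nabla h_t(x)\|^2\le V$, Algorithm 2 guarantees*
$$\max_u\mathrm{Reg}_T(u)\le22D\sqrt{V(1+d/m)} .$$

*(b) Suppose nature is oblivious, $d\ge2$, and $\sigma_\star^2+\Sigma_\star^2\le W$ for a known $W\ge dG^2$. Then some learner guarantees*
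$$\mathbb E[\mathrm{Reg}_T(u)]\le CD\sqrt{W\Big(1+\frac{d\ln\lambda}{\ln(W/G^2)}\Big)} .$$

**Theorem 4.** *Let $d\ge16$, $W\ge dG^2$ and $T\ge dW/G^2$. For every learner on $\mathcal X_d$, there are an oblivious nature satisfying Assumptions 1 and 3 and a comparator $u$ such that $\sigma_\star^2+\Sigma_\star^2\le W$ and*
$$\mathbb E[\mathrm{Reg}_T(u)]\ge cD\sqrt{W\Big(1+\frac d{\ln(W/G^2)}\Big)} .$$
*Moreover, every realization satisfies $\sup_x\sum_t\|\nabla h_t(x)\|^2\le W$.*

**Remark 2.** The sets $\mathcal C_t$ are nested, and all past losses are nearly affine on them. Their shape changes substantially only $O(d)$ times, which divides an epoch into $O(d)$ phases. Charging the full budget to each phase would give regret $\sqrt{dV}$. We instead construct one random point whose gradients witness the variation of $m$ consecutive phases. This saves a factor $m$, and it requires the losses to be affine to a relative precision exponentially small in $m$.

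### 4.3 Analysis

#### 4.3.1 Proof of Theorem 3

**Part (a).** Completed epochs have nonpositive regret, so it suffices to consider one epoch. Reset $f_0=0$ at its start. The hypothesis gives $\sum_s\|\nabla h_s(x)\|^2\le V$ almost everywhere within the epoch. Write $\mathbf d_s=g_s-g_{s-1}$. The following lemma is proved in Appendix B.

**Lemma 2.** *If $\mathcal C_{t-1}$ has nonempty interior, then $\sum_{s\le t}\mathrm{Var}_{x\sim p_s}\langle\mathbf d_s,x\rangle\le72U/\lambda$.*

*Bounding the linearized regret.* Suppose $\mathcal C_{t-1}$ has nonempty interior, and let
$$Z_s=\int_{\mathcal C_s}\exp\Big(-\frac\lambda2\|x\|^2-\eta\sum_{r\le s}\langle g_r,x\rangle\Big)dx .$$
We have $\mathcal C_s\subseteq\mathcal C_{s-1}$ and $\eta\le1/2$. By Jensen's inequality and the bound $e^w\le1+w+w^2$ for $w\le1$,
$$\frac{Z_s}{Z_{s-1}}\le\frac{\mathbb E_{p_s}e^{-\eta\langle\mathbf d_s,x\rangle}}{\mathbb E_{p_s}e^{\eta\langle g_{s-1},x\rangle}}\le\exp\big(-\eta\langle g_s,x_s\rangle+\eta^2\mathrm{Var}_{p_s}\langle\mathbf d_s,x\rangle\big).$$

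Let $y$ satisfy $\Gamma_t(y)\le R+2$. Since $\Gamma_t$ is $2T$-Lipschitz, $\mathcal C_t$ contains $(1-1/T)y+\mathcal X/T$. Hence
$$Z_t/Z_0\ge T^{-d}\exp\Big(-\frac\lambda2-\eta-\eta\sum_{s\le t}\langle g_s,y\rangle\Big).$$
Combining these two bounds with Lemma 2,
$$\mathrm{Reg}_t(y)+\Gamma_t(y)=\sum_{s\le t}\langle g_s,x_s-y\rangle\le\frac{3\lambda}{2\eta}+1+\frac{72\eta U}{\lambda}\le R. \tag{4}$$

*No good comparator is lost.* We show by induction that $\mathrm{Reg}_t(u)>0$ implies $\Gamma_t(u)<R$.

At the start of round $t$, there is a point $u^-$ with $\mathrm{Reg}_{t-1}(u^-)\ge0$ and $\Gamma_{t-1}(u^-)<R$. For $t=1$ any point will do. For $t>1$ one exists by induction, because the epoch has not ended. In particular, $\mathcal C_{t-1}$ has nonempty interior.

Since $0\le B_t\le2$, we have $\Gamma_t(u^-)<R+2$. Also $\mathrm{Reg}_t(u^-)\ge-1$. Suppose $\mathrm{Reg}_t(u)>0$ and $\Gamma_t(u)\ge R+2$. Then some $y$ on the segment from $u^-$ to $u$ has $\Gamma_t(y)=R+2$. Concavity of $\mathrm{Reg}_t$ gives $\mathrm{Reg}_t(y)\ge-1$, while (4) gives $\mathrm{Reg}_t(y)\le-2$, a contradiction.

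Thus (4) applies to every $u$ with positive regret. It gives both $\Gamma_t(u)<R$ and $\mathrm{Reg}_t(u)\le R$.

**Part (b).** If $W<\lambda^{60}$, Theorem 1 already gives the claim. Otherwise, let $m=\lfloor\ln W/(60\ln\lambda)\rfloor$ and $V=13W$. Run Algorithm 2 on the convex losses
$$\hat f_t(x)=\mathbb E_Zf_t(Z_x),\qquad Z_x=(1-1/T)x+Z/T,$$
where $Z$ is uniform on $\mathcal X$. This changes the regret by at most $2$.

Put $N(y)=\sum_t\|\nabla f_t(y)-\nabla F_t(y)\|^2$. Its summands are independent and lie in $[0,4]$, so $\mathbb Ee^{N(y)/4}\le e^{\sigma_\star^2/2}$ for almost every $y$. The density of $Z_x$ is at most $T^d$ times that of $Z$. By Jensen's inequality,
$$\sup_x\exp\big(\mathbb E_ZN(Z_x)/4\big)\le T^d\,\mathbb E_Ze^{N(Z)/4}.$$
Markov's inequality now gives $\sup_x\mathbb E_ZN(Z_x)\le2\sigma_\star^2+8\lambda$ with probability at least $1-1/T$. On this event,
$$1+\sup_x\sum_t\|\nabla\hat f_t(x)-\nabla\hat f_{t-1}(x)\|^2\le1+6(2\sigma_\star^2+8\lambda)+3\Sigma_\star^2\le V,$$
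so part (a) applies. The complementary event contributes at most $1$ to the expected regret. ∎

#### 4.3.2 Proof of Theorem 4

Use the environment of Section 3.4.2 with $\omega=1$, $n=\lfloor W/G^2\rfloor\ge d$ and $\alpha=c_0G/\sqrt{\ln n}$. Then $Kn\le T$ and $\ln(1/\delta)\le C\ln n$.

Within a phase, $h_t$ equals $0$ or $\pm\alpha(\Phi_+-\Phi_-)$. Every realization therefore satisfies
$$\sum_t\|\nabla h_t(x)\|^2\le C\alpha^2n\ln n+64(K+1)\alpha^2\le W$$
for small $c_0$. Likewise, (2) gives $\sigma_\star^2+\Sigma_\star^2\le W$. By (3), the regret is at least $cD\sqrt{dW/\ln(W/G^2)}$.

For the remaining term, use a single hidden sign and $n$ rounds of the linear losses $-\frac G3\xi_t\langle\mathbf 1,x\rangle/\sqrt d$. These satisfy the same budgets, and the same two-point test gives regret at least $nG\Delta D/12\ge cD\sqrt W$. Take the harder of the two environments. ∎

## 5 Implications

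### 5.1 The Value of Individual Convexity

**Corollary 1.** *Fix $d\ge16$, $G$ and $D$. Consider oblivious natures on $\mathcal X_d$ satisfying Assumption 1 and $\sigma_\star^2+\Sigma_\star^2\le W$, with $T=\lceil dW/G^2\rceil$. For all sufficiently large $W$, the minimax regret is $\Theta(D\sqrt W)$ under Assumption 3 and $\Theta(D\sqrt{dW})$ under Assumption 2. The constants are universal.*

This follows from Theorems 1–4, since $d\ln\lambda/\ln(W/G^2)\to0$ as $W\to\infty$.

### 5.2 Fully Adversarial Data

Consider deterministic convex losses with $\sup_x\sum_t\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2\le W$. They form an oblivious nature with $\sigma_\star=0$, so Theorem 3 applies. The last sentence of Theorem 4 shows that its lower bound applies too, by averaging over realizations. The second row of the table therefore also describes this class.

### 5.3 Locally Corrupted Stochastic Data

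Let $f_t$ be an i.i.d. loss with gradient variance at most $\sigma^2$, plus a corruption $c_t$ fixed in advance, and let Assumptions 1 and 2 hold. Chen et al. (2023) measure the corruption by $\sum_t\sup_x\|\nabla c_t(x)\|$. We can use the smaller quantity $C_\star=\sup_x\sum_t\|\nabla c_t(x)\|$. Indeed, $\sigma_\star^2\le\sigma^2T$ and $\Sigma_\star^2\le G^2+4GC_\star$. Without smoothness, Theorem 1 gives regret
$$O\big(D\sqrt{d(\sigma^2T+GC_\star)}+dGD\big).$$

## 6 Conclusion and Future Work

When noise and drift are charged point by point, dropping individual convexity can cost a factor $\sqrt d$, and this is the exact price for large budgets. With individual convexity the dimension eventually drops out even without smoothness, though only at exponential budgets.

Several questions remain. Theorems 3 and 4 differ by a factor $O(\sqrt{\log(d\log T)})$. Theorem 3(b) needs a known budget and an oblivious nature. Algorithm 1 takes time exponential in $d$, and both algorithms use the whole function $f_t$. We do not know the rates under gradient-only feedback.

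## Appendix A. Omitted Proof for Section 3

**Proof of Lemma 1.**

**Step 1: a tree code.** We assign a label $\mathbf c(v)\in\{\pm1\}^{16}$ to each string, with the following property. Suppose $w,\tilde w$ first differ at position $k$ and both have length at least $k+j-1$. Then the labels of their prefixes of lengths $k,\dots,k+j-1$ differ in at least $4j$ coordinates in total.

A standard random convolutional code provides such labels. Identify signs with $\mathbb F_2$ and put $\mathbf c(v)=\sum_{i\le|v|}v(i)\,\mathbf r_{|v|-i}$, where $v(i)$ is the $i$-th sign and the $\mathbf r_i\in\mathbb F_2^{16}$ are independent and uniform. For each of the $2^{j-1}$ difference patterns of length $j$ beginning with $1$, the label differences are uniform on $\mathbb F_2^{16j}$. By Hoeffding's inequality, their weight is below $4j$ with probability at most $e^{-2j}$. Since $\sum_j2^{j-1}e^{-2j}<1$, a suitable code exists.

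Split $x\in\mathcal Q$ into blocks $x^{(1)},\dots,x^{(K)}$ of length $16$. For $|v|=k$, define
$$y_v(x)=\tfrac12-\tfrac1{32}\langle\mathbf c(v),x^{(k)}\rangle,\qquad z_v(x)=\tfrac12\big(1-\mathbf c_r(v)\,x^{(k)}_r\big),$$
where $r$ is the first coordinate in which $\mathbf c(v)$ and $\mathbf c(v')$ differ. Then $z_v+z_{v'}=1$, $y_v\ge z_v/16\ge0$ and $\|\nabla y_v\|=1/8$. For $w,\tilde w$ as above, each differing coordinate contributes $1/16$ to the following sum, so
$$\sum_{i=k}^{k+j-1}\big(y_{w_{\le i}}+y_{\tilde w_{\le i}}\big)\ge j/4\quad\text{on }\mathcal Q. \tag{5}$$

**Step 2: the functions.** For $|v|=k$, define
$$\rho_v=\Big(\delta^2+\sum_{i<k}y_{v_{\le i}}^2\Big)^{1/2},\qquad \theta_v=\min_{j,w}\Big\{\frac{2\rho_v}{\sqrt j}+\frac1j\sum_{i=k}^{k+j-1}y_{w_{\le i}}\Big\}.$$
The minimum ranges over window lengths $1\le j\le K-k+1$ and extensions $w$ of $v$ to length $k+j-1$. Further, let
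$$s_v=5\rho_v+\frac{z_v}{16},\qquad \mu_v=\min\Big\{\theta_v,\,s_v,\,\frac1{16}\Big\},$$
$$\Phi_v=\tfrac1{16}+(5\rho_v-\mu_{v'})+(5\rho_v-\min\{\mu_v,\delta\}).$$

The function $\rho_v=\rho_{v'}$ is convex and $\frac18$-Lipschitz. Each bracket in $\Phi_v$ is a maximum of convex functions, so $\Phi_v$ is convex. A piece of $\theta_v$ with window length $j$ has squared gradient norm at most $1/j$, and $s_v$ is $1$-Lipschitz. Hence $\Phi_v$ is $4$-Lipschitz. Finally,
$$\Phi_v-\Phi_{v'}=(\mu_v-\delta)_+-(\mu_{v'}-\delta)_+ . \tag{6}$$

**Step 3: values.** From $\mu_{v'}\le s_{v'}$ and $\rho_v\ge\delta$, we get $\Phi_v\ge z_v/16+4\delta$ everywhere.

Let $u_b=(\mathbf c(v_1),\dots,\mathbf c(v_K))$. At this point $y_{v_k}=z_{v_k}=0$ and $\rho_{v_k}=\delta$ for all $k$. By (5), $\theta_{v_k'}\ge1/4$ there, and so $\mu_{v_k'}=1/16$. It follows that $\Phi_v(u_b)\le z_v(u_b)/16+10\delta$ for $v\in\{v_k,v_k'\}$. This proves (a) with $6\delta$ in place of $8\delta$.

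**Step 4: gradients.** Fix $b$ and an interior point $x$ at which all the functions above are differentiable. Write $\rho_k,y_k,\theta_k,s_k$ for the values associated with $v_k$.

Call $v$ *active* if $\delta<\mu_v(x)<1/16$. For other $v$, the gradient of $(\mu_v-\delta)_+$ vanishes. An active $v$ has *window type* if $\mu_v=\theta_v$, and then its squared gradient norm is at most $1/j$, where $j$ is an optimal window length. Otherwise it has *short type*, with $\mu_v=s_v$ and squared gradient norm at most $1$. By (6), it suffices to bound the total in each of four cases.

*(i) Nodes $v_k$ of window type.* Let $k\ge2$, and let $j=j_k$ be an optimal window length for $\theta_k$. Since $\rho_k^2=\rho_{k-1}^2+y_{k-1}^2$, Cauchy–Schwarz gives
$$\frac{2\rho_{k-1}}{\sqrt{j+1}}+\frac{y_{k-1}}{j+1}\le\rho_k\sqrt{\frac4{j+1}+\frac1{(j+1)^2}}\le\frac{2\rho_k}{\sqrt j}\Big(1-\frac3{8(j+1)}\Big).$$
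Extending the window one step backwards therefore shows that $\theta_{k-1}\le(1-\frac3{8(j+1)})\theta_k$. Thus $1/j_k\le\frac{16}3\ln(\theta_k/\theta_{k-1})$ for every $k\ge2$. Telescoping between the first and last active nodes of this type bounds their total by $1+\frac{16}3\ln(1/\delta)$.

*(ii) Nodes $v_k$ of short type.* For such a $k$ and every $l>k$,
$$s_k\le\theta_k\le2\rho_k+y_k\le\sqrt5\,\rho_{k+1}\le s_l/\sqrt5 .$$
Active values lie in $(\delta,1/16)$, so there are $O(\ln(1/\delta))$ such nodes.

*(iii) Nodes $v_k'$ of short type.* Here $5\rho_k<(1-z_{v_k'})/16=z_{v_k}/16\le y_k$. Hence $\rho_l>5\rho_k$ for every $l>k$. Since $\delta\le\rho_k<1/80$ at such nodes, there are again $O(\ln(1/\delta))$ of them.

*(iv) Nodes $v_k'$ of window type.* We claim that, for each power of two $P$, at most one of them has window length in $[P,2P)$. Suppose $k<l$ both do, with optimal extensions $w$ and $\tilde w$. These strings first differ at position $k$. Consider (5) on the $P$ positions starting at $k$.

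The terms of $w$ sum to at most $2P\,\theta_{v_k'}<P/8$. The terms of $\tilde w$ before position $l$ sum to at most $\sqrt P\rho_l$, and its remaining terms lie in its own window. Together they are at most $2P\,\theta_{v_l'}<P/8$. This contradicts (5). The total in this case is therefore at most $\sum_P1/P\le2$.

This proves (b) almost everywhere.

**Step 5: smoothing.** Replace $\Phi_v(x)$ by $\mathbb E\,\Phi_v((1-\tau)x+\tau Z)$, where $Z$ is uniform on $\mathcal Q$ and $\tau=\delta/(32\sqrt K)$. Convexity and the Lipschitz bound are preserved. Values change by at most $\delta$, which gives (a). Jensen's inequality gives (b) at every point. The averaging laws at $x$ and $\tilde x$ have total variation distance at most $\|x-\tilde x\|_1/(2\tau)$, so the new functions are $(512K/\delta)$-smooth. ∎

## Appendix B. Omitted Proof for Section 4

We use three standard facts.

- **(F1)** If a convex body $\mathcal K\subset\mathbb R^d$ contains a translate of the segment $[0,v]$, then $\mathrm{vol}(\mathcal K)\ge\|v\|\,\mathrm{vol}_{d-1}(\Pi_v\mathcal K)/d$, where $\Pi_v$ is the projection onto $v^\perp$. Indeed, the chord length is concave on $\Pi_v\mathcal K$ and so dominates a cone of height $\|v\|$.
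- **(F2)** A Gaussian with covariance $I/\lambda$, conditioned on a convex body, has covariance at most $I/\lambda$ (Brascamp and Lieb, 1976).
- **(F3)** If $N_s=I+\sum_{r\le s}e_re_r^\top$, then $\sum_{s\le n}e_s^\top N_s^{-1}e_s\le\ln\det N_n$ (Hazan et al., 2007).

**Proof of Lemma 2.** Put $M=\lambda^2$ and $\varepsilon=\lambda^{-5}$, and note that $\lambda\ge2.8d$. By the argument for (1), the map $x\mapsto(h_s(x))_{s\le t}$ is $\sqrt V$-Lipschitz.

**Step 1: the losses are nearly affine.** With $B_0=0$, the function $h_r$ equals $\langle\mathbf d_r,\cdot\rangle+B_r-B_{r-1}$ up to a constant. Since $0\le B_r\le2$, we have $\sum_{r\le s}(B_r-B_{r-1})^2\le4\Gamma_s\le4(R+6)$ on $\mathcal C_{s-1}$. For $x,y\in\mathcal C_{s-1}$, it follows that
$$\Big(\sum_{r\le s}\big(h_r(x)-h_r(y)-\langle\mathbf d_r,x-y\rangle\big)^2\Big)^{1/2}\le4\sqrt{R+6}\le\varepsilon^{m+1}\sqrt V. \tag{7}$$
The last step uses $16(R+6)\le566\sqrt{dV}$ and $\sqrt V\ge\lambda^{30m}\ge566\sqrt d\,\lambda^{10(m+1)}$.

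**Step 2: there are few phases.** Let $Q_s=\mathcal C_{s-1}-\mathcal C_{s-1}+M^{-2}\mathbb B$, where $\mathbb B$ is the unit ball. Split $[t]$ greedily into maximal intervals $I_j=[a_j,b_j]$ with $Q_{a_j}\subseteq MQ_{b_j}$. We call these intervals phases.

If phase $j$ is not the last, there is a vector $v\in Q_{a_j}\setminus MQ_{a_{j+1}}$. By symmetry, all chords of $Q_{a_{j+1}}$ parallel to $v$ have length at most $2\|v\|/M$, while $Q_{a_j}$ contains $[-v,v]$. By (F1),
$$\mathrm{vol}(Q_{a_j})\ge(M/d)\,\mathrm{vol}(Q_{a_{j+1}})\ge\lambda\,\mathrm{vol}(Q_{a_{j+1}}).$$
The overall volume ratio is at most $(1+M^2)^d\le\lambda^{5d}$, so there are at most $6d$ phases.

**Step 3: one point witnesses $m$ phases.** Let $\mathcal K_j=\mathcal C_{b_j-1}$ and $H_j=(h_s)_{s\in I_j}$. Let $A_j$ be the matrix with rows $\mathbf d_s$, $s\in I_j$.

Divide the phases into at most $1+6d/m$ groups, each of at most $m$ consecutive phases. Within a group, take independent points $X_i$ uniform on $\mathcal K_i$, and weights $\pi_i\propto\varepsilon^{-i}$ summing to one. Then $\pi_j\ge\varepsilon^m$ and $\sum_{i<j}\pi_i\le2\varepsilon\pi_j$. Define
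$$Y=\sum_i\pi_iX_i,\qquad \bar{\mathbf d}_s=\mathbb E\,\nabla h_s(Y)$$
for the rounds $s$ of the group. The point $Y$ has a density, so Jensen's inequality gives
$$\sum_{s\text{ in the group}}\|\bar{\mathbf d}_s\|^2\le V. \tag{8}$$
Let $\bar A_j$ have rows $\bar{\mathbf d}_s$, $s\in I_j$. We claim that
$$\|(A_j-\bar A_j)v\|\le5d\varepsilon\sqrt V\qquad\text{for all }v\in\mathcal K_j-\mathcal K_j. \tag{9}$$

Condition on all $X_i$ with $i\ne j$. Put $\zeta=\sum_{i\ne j}\pi_iX_i$ and $\Psi(x)=H_j(\pi_jx+\zeta)-\pi_jA_jx$ for $x\in\mathcal K_j$.

The later points $X_i$, $i>j$, already lie in $\mathcal K_j$. Replacing the earlier ones by points of $\mathcal K_j$ moves $\zeta$ by at most $2\varepsilon\pi_j$ and places $\pi_jx+\zeta$ in $\mathcal K_j$. By the Lipschitz bound and (7), for all $x,y\in\mathcal K_j$,
$$\|\Psi(x)-\Psi(y)\|\le4\varepsilon\pi_j\sqrt V+\varepsilon^{m+1}\sqrt V\le5\varepsilon\pi_j\sqrt V .$$
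Integrating the directional derivative $\partial_v\Psi$ along the chords parallel to $v$ and using (F1), we obtain $\|\mathbb E_{X_j}\partial_v\Psi(X_j)\|\le5d\varepsilon\pi_j\sqrt V$. The unconditional expectation of $\partial_v\Psi(X_j)$ is $\pi_j(\bar A_j-A_j)v$, which proves (9).

**Step 4: the residual is small.** Put $e_s=\mathbf d_s-\bar{\mathbf d}_s$. Fix $s\in I_j$ and $v\in\mathcal C_{s-1}-\mathcal C_{s-1}$. By the definition of a phase,
$$v=M\tilde v+w,\qquad \tilde v\in\mathcal K_j-\mathcal K_j,\qquad \|w\|\le1/M .$$
Since $\mathcal K_j\subseteq\mathcal C_{s-1}$, we also have $w/(M+1)\in\mathcal C_{s-1}-\mathcal C_{s-1}$.

Let $A,\bar A$ consist of the rows $a_j,\dots,s$ of $A_j,\bar A_j$. Then:

- by (9), $\|(A-\bar A)M\tilde v\|\le5\sqrt V/\lambda^2$;
- by (8), $\|\bar Aw\|\le\sqrt V/\lambda^2$;
- by (7) and the Lipschitz bound, $\|Aw\|\le\sqrt V\|w\|+(M+1)\varepsilon^{m+1}\sqrt V\le2\sqrt V/\lambda^2$.

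Hence $N_s=I+\sum_{r=a_j}^se_re_r^\top$ satisfies $v^\top N_sv\le1+64V/\lambda^4\le65V/\lambda^4$. By Cauchy–Schwarz, the oscillation $o_s$ of $\langle e_s,\cdot\rangle$ on $\mathcal C_{s-1}$ satisfies
$$o_s^2\le65V\lambda^{-4}\,e_s^\top N_s^{-1}e_s .$$
Since $\|e_s\|\le4$, (F3) bounds the sum of $e_s^\top N_s^{-1}e_s$ over a phase by $d\ln(1+16T)=\lambda$. Summing over at most $6d$ phases gives $\sum_so_s^2\le390\,dV/\lambda^3\le140V/\lambda$.

**Step 5: conclusion.** The density $p_s$ is supported on $\mathcal C_{s-1}$, and a variance is at most a quarter of the squared oscillation. By (F2) and (8),
$$\sum_{s\le t}\mathrm{Var}_{p_s}\langle\mathbf d_s,x\rangle\le\frac2\lambda\sum_s\|\bar{\mathbf d}_s\|^2+\frac12\sum_so_s^2\le\frac{2V}\lambda\Big(1+\frac{6d}m\Big)+\frac{70V}\lambda\le\frac{72U}\lambda .\qquad\blacksquare$$
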